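# Learning block-preserving graph patterns: a short proof and the limits of minimal generalization

Claude

*Autonomous unpublished manuscript*

**Abstract** Graph patterns with variables describe structure shared by graph data such as chemical compounds. The main theorem of Yamasaki et al. (2009) states that, under three conditions on a graph class $\mathcal C$, the languages of block preserving graph patterns are polynomial time inductively inferable from positive data. We give a short proof that needs only one of the conditions. Firstly, we decide matching by one recurrence. Secondly, we identify the target by generalizing a smallest example and counting matches, without computing minimal languages. Finally, and independently of this proof, we examine the minimal language problem on which the original proof rests. It has a simple solution for infinite vertex alphabets. The published algorithm can fail for every finite vertex alphabet, and no polynomial time algorithm exists in the claimed generality unless P = NP.

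**Keywords** Graph-structured pattern · Inductive inference · Minimal language · Outerplanar graph

## 1 Introduction

Molecules, web documents and many other kinds of data are naturally modeled by labeled graphs. Frequent subgraphs, such as those mined from outerplanar graphs by Horváth et al. (2006), reveal the pieces that such data share. Term graph patterns (Uchida et al. 1995) also record how the pieces are connected, using variables that stand for arbitrary graphs.

Learning such patterns is usually studied in the model of Gold (1967). Following Angluin (1980) and Shinohara (1982), one solves the matching problem and the minimal language (MINL) problem in polynomial time. This approach has been applied to unordered trees (Shoudai et al. 2001), ordered trees (Suzuki et al. 2006) and series parallel graphs (Takami et al. 2009).

Yamasaki et al. (2009) applied it to *block preserving graph patterns* (*bp-graph patterns*). Their Theorem 3 states that the languages of these patterns over a class $\mathcal C$ are polynomial time inductively inferable from positive data if

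- (i) $\mathcal C$ consists of connected graphs and is closed under connected induced subgraphs,
- (ii) $\mathcal C$ has infinitely many biconnected graphs, or there are infinitely many edge labels, and
- (iii) isomorphism of blocks in $\mathcal C$ with prescribed vertex correspondences is decidable in polynomial time.

We know of no other published proof. In this paper, we prove the theorem for all alphabets from (iii) alone (Theorem 2). Two observations replace the MINL algorithm and its analysis. A smallest example has the same shape as the target pattern, so it supplies the candidates. If the target has a variable, every graph eventually occurs on one side of a bridge in an example, so the examples also supply tests for comparing the candidates.

Our learner is consistent, but it may abandon a consistent hypothesis. A learner based on MINL never does so, and is called *conservative*. We obtain this additional property when the vertex alphabet is infinite. For every finite vertex alphabet, Lemma 8 of Yamasaki et al., which asserts that their MINL algorithm is correct, has a counterexample. Moreover, unless P = NP, conditions (i)–(iii) do not imply that a consistent and conservative polynomial time learner exists. The theorem therefore cannot hold in general in that stricter sense.

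Several ideas are borrowed. The matching recurrence condenses that of Yamasaki et al. and uses bipartite matching as in Matula (1978). Inspecting more candidates as more examples arrive is a standard device, discussed by Pitt (1989). Greedy refinement follows Shinohara (1982) and Arimura et al. (1994). Testing inclusion with an unused label appears in Shoudai et al. (2001) and Miklau and Suciu (2004).

Section 2 gives the definitions, and Sects. 3 and 4 contain the whole proof of the main theorem. Section 5 treats the MINL problem, and Sect. 6 concludes.

## 2 Block preserving graph patterns and their languages

Graphs are finite, simple and connected. Vertices and edges have labels from nonempty alphabets $\Lambda$ and $\Delta$, respectively, and isomorphisms preserve labels. A *bicomponent* is a maximal connected subgraph with at least two vertices and no cutpoint of its own. It is a *bridge* if it has two vertices, and a *block* otherwise.

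**Definition 1** (Pattern) A *bp-graph pattern* is obtained from a graph by turning some bridges into *bridge variables* and placing *terminal variables* on some vertices. The vertices of a variable are its *ports*. A vertex is *open* if it is a port. A bicomponent is *constant* if it is not a variable.

Distinct variables are replaced independently, so we omit their names.

**Definition 2** (Substitution) A *substitution* $\theta$ replaces variables of $p$ by new copies of patterns. The ports of each variable are identified with distinct, equally labeled vertices of its replacement, and terminal variables on the same vertex are merged. The result is written $p\theta$. We say that $p$ *matches* a graph $G$ if $p\theta\cong G$ for some $\theta$.

Fix a graph class $\mathcal C$. Let $\mathcal P[\mathcal C]$ and $\mathcal G[\mathcal C]$ be the sets of patterns and graphs whose blocks all belong to $\mathcal C$. Put
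$$L(p)=\{G\in\mathcal G[\mathcal C]\mid p\text{ matches }G\},\qquad \mathcal L_{\Lambda,\Delta}(\mathcal C)=\{L(p)\mid p\in\mathcal P[\mathcal C]\}.$$
A pattern $p$ *explains* a set $S$ if $S\subseteq L(p)$. We use two elementary facts.

**(F1)** The bicomponents of $p\theta$ are the unreplaced bicomponents of $p$ and those of the replacements. Indeed, a replacement is attached at one vertex or in place of a bridge, so no cycle leaves it.

**(F2)** Adding a terminal variable at a port of a bridge variable does not change the language. Anything attached there can be made part of the replacement of the bridge variable.

**Definition 3** (Inference) A *positive presentation* of $L$ is an infinite sequence $G_1,G_2,\dots$ whose terms are, up to isomorphism, exactly the graphs of $L$. The class $\mathcal L_{\Lambda,\Delta}(\mathcal C)$ is *polynomial time inductively inferable from positive data* if some algorithm does the following on every positive presentation of every $L$ in the class. From $G_1,\dots,G_t$ it computes $p_t\in\mathcal P[\mathcal C]$ in time polynomial in their total size, and $p_t$ is eventually a fixed pattern with language $L$.

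The algorithm is *consistent* if $p_t$ always matches $G_1,\dots,G_t$. It is *conservative* if $p_{t+1}=p_t$ whenever $p_t$ matches $G_{t+1}$.

## 3 A matching algorithm for BP-graph patterns

Condition (iii) concerns the following problem, also known as list isomorphism (Klavík et al. 2016).

**Block Isomorphism with Vertex Correspondence Sets**
**Input:** Blocks $b,B\in\mathcal C$ and a set $CS(v)\subseteq V(b)$ for each $v\in V(B)$.
**Problem:** Is there an isomorphism $f:b\to B$ with $w\in CS(f(w))$ for all $w$?

Let $\mathcal{MC}(n,N)\ge N$ bound the time needed for blocks with at most $n$ and $N$ vertices.

Let $p$ be a pattern and $G$ a graph. By (F2), assume that every open vertex of $p$ carries a terminal variable. The vertices and bicomponents of $p$ form a tree under incidence, and so do those of $G$. Root each tree at a vertex.

For a vertex $u$, let $p[u]$ consist of $u$ and everything below it, rooted at $u$. For a bicomponent $b$ with parent $u$, let $p[b]$ consist of $b$ and everything below it, rooted at $u$, without a terminal variable at $u$. Define $G[v]$ and $G[B]$ likewise. Write $x\preceq y$ if some substitution turns $p[x]$ into $G[y]$, with root going to root.

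**Lemma 1** *Let $u,v$ be vertices and $b,B$ bicomponents of $p,G$, respectively.*

1. *$u\preceq v$ if and only if their labels agree and there is an injection $f$ from the children of $u$ to those of $v$, onto unless $u$ is open, with $c\preceq f(c)$ for every child $c$.*
2. *If $b$ is constant, then $b\preceq B$ if and only if some isomorphism $f:b\to B$ takes parent to parent and satisfies $w\preceq f(w)$ for every child $w$ of $b$.*
3. *If $b$ is a variable with child $w$, then $b\preceq B$ if and only if their parents have the same label and $w\preceq w'$ for some vertex $w'$ below $B$.*

*Proof* (1) Given $f$, combine the substitutions for the children, and let the terminal variable at $u$ take the unused branches at $v$.

Conversely, take a substitution witnessing $u\preceq v$. If a child $c$ is constant, then $p[c]$ becomes one branch $G[f(c)]$ by (F1). If $c$ is a variable, then $p[c]$ may become several branches. Let $G[f(c)]$ be the one containing the other port of $c$. The others lie in the replacement of $c$ and can be removed from it. In both cases $c\preceq f(c)$. If $u$ is not open, no branch is left over.

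(2) By (F1), $b$ remains the only bicomponent containing the root, so it must become $B$. The parts hanging from its other vertices are substituted independently.

(3) Given $w'$, replace $b$ by $G[B]$ with everything strictly below $w'$ removed. Conversely, let $w'$ be the image of $w$. Then $G[w']$ consists of the image of $p[w]$ and possibly further branches at $w'$, which the terminal variable at $w$ can take. □

**Theorem 1** *Whether $p\in\mathcal P[\mathcal C]$ matches $G\in\mathcal G[\mathcal C]$ is decidable in $O(nN^2\mathcal{MC}(n,N))$ time, where $n=|V(p)|$ and $N=|V(G)|$.*

*Proof* Reject if $n>N$. Fix a root of $p$ and try all $N$ roots of $G$. Evaluate Lemma 1 bottom-up, and accept if the roots are related by $\preceq$. For each root, the bipartite matchings in (1) take $O(nN\sqrt N)$ time in total (Hopcroft and Karp 1973). Each of the $O(nN)$ instances of (2) and (3) takes $O(\mathcal{MC}(n,N))$ time. □

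## 4 An inference algorithm for BP-graph pattern languages

A *generalization* of a graph $H$ is a pattern obtained from $H$ as in Definition 1. It is specified by one bit for each bridge and each vertex. We order the generalizations of $H$ by reading these bits as a binary number.

**Algorithm** INFER
**Input:** Examples $G_1,\dots,G_t$.

1. Let $H$ be the first example with the fewest vertices. If $H$ matches every example, return $H$.
2. For each bridge of each example, list the two graphs left by deleting it. Call the listed graphs *tests*.
3. Among the first $t$ generalizations of $H$, keep those that match every example. Return the first of these that matches the fewest tests.
4. If none was kept, return a single vertex with a terminal variable, using a label that occurs in every example.

**Theorem 2** (Main theorem) *Let $\Lambda$, $\Delta$ and $\mathcal C$ be arbitrary. If $\mathcal{MC}(n,N)$ is polynomial, then $\mathcal L_{\Lambda,\Delta}(\mathcal C)$ is polynomial time inductively inferable from positive data, by a consistent algorithm.*

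*Proof* Let the examples present $L(q)$. Any vertex label of $q$ occurs in every example, so Step 4 is well defined. INFER is consistent by construction, and it runs in polynomial time by Theorem 1. If $q$ has no variable, Step 1 always returns $G_1\cong q$. Suppose, then, that $q$ has an open vertex $v$.

*Every $K\in\mathcal G[\mathcal C]$ eventually becomes a test.* Take any graph of $L(q)$ and join $K$ to $v$ by a new bridge. The result is in $L(q)$, so it appears as an example. In particular, Step 1 eventually stops returning.

*The target eventually becomes a candidate.* The smallest graphs of $L(q)$ are those in which every bridge variable is replaced by one edge and every terminal variable by one vertex. Thus $H$ eventually settles on such a graph, and $q$ is one of its finitely many generalizations. For large $t$, Step 3 inspects them all.

Let $p$ be one of these generalizations.

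- If $L(p)\not\supseteq L(q)$, some example eventually eliminates $p$.
- If $L(p)\supsetneq L(q)$, some graph of $L(p)\setminus L(q)$ eventually becomes a test. From then on, $p$ matches more tests than $q$.
- If $L(p)=L(q)$, then $p$ matches every example and the same tests as $q$.

Hence, for all large $t$, INFER returns the first generalization of $H$ whose language is $L(q)$. □

**Corollary 1** *For the class $\mathcal O$ of connected outerplanar graphs, $\mathcal L_{\Lambda,\Delta}(\mathcal O)$ is polynomial time inductively inferable from positive data.*

*Proof* An outerplanar block has a unique Hamiltonian cycle, which can be found in linear time (see Mitchell 1979). Block isomorphism therefore requires checking at most $2N$ maps. □

Like the original theorem, Theorem 2 bounds the time per hypothesis and not the number of examples. INFER may read exponentially many examples before it converges.

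## 5 Finding a minimally generalized BP-graph pattern

This section is not needed for Theorem 2. It examines when the learner can also be made conservative.

**Minimal Language (MINL) Problem**
**Input:** A nonempty finite set $S\subset\mathcal G[\mathcal C]$ whose graphs share a vertex label.
**Output:** A pattern $p\in\mathcal P[\mathcal C]$ explaining $S$ such that no $q\in\mathcal P[\mathcal C]$ satisfies $S\subseteq L(q)\subsetneq L(p)$.

### 5.1 An algorithm for infinite vertex alphabets

Fix $G_0\in S$. A *refinement* of $p$ is the result of one of the following operations, which are essentially those of Yamasaki et al. New vertices receive terminal variables and labels occurring in $G_0$.

- **R1** Subdivide a bridge variable into two bridge variables.
- **R2** Replace a bridge variable by a bicomponent of $G_0$.
- **R3** Join a new vertex to an open vertex by a bridge variable.
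- **R4** Delete a terminal variable whose port is in no bridge variable.

Algorithm REFINE starts from the pattern in Step 4 of INFER. As long as some refinement explains $S$, it moves to any such refinement.

**Theorem 3** *Suppose that some $z\in\Lambda$ is missing from some graph of $S$. Then REFINE solves the MINL problem with $O(N^4|S|)$ matching tests, where $N=|V(G_0)|$.*

*Proof* Each step increases the sum of the numbers of vertices, constant bicomponents and non-open vertices. This sum is at most $3N$, and each pattern has $O(N^3)$ refinements. The bound follows.

Let $p$ be the output, and suppose that $S\subseteq L(q)\subseteq L(p)$. Neither pattern uses $z$. Replace each variable of $q$ by a new vertex labeled $z$ and adjacent to its ports. The resulting graph is in $L(q)$, so $p$ matches it. Each $z$-vertex lies, with all its edges, inside the replacement of one variable of $p$. Turning these vertices back into variables gives $q\cong p\theta$.

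No refinement of $p$ has a language containing $L(q)$. Consider the pattern $g$ that replaces a bridge variable $(u,v)$ of $p$. No vertex separates $u$ from $v$ in $g$, since otherwise R1 would apply. So $u$ and $v$ share a bicomponent of $g$. If it were constant, it would occur in $G_0$ by (F1), and R2 would apply, with terminal variables taking the rest of $g$. Hence it is the variable $(u,v)$ itself.

Thus $q$ consists of the edges and bridge variables of $p$, with further parts hanging from open vertices of $p$. These parts contain no new vertex, since otherwise R3 would apply. Every open vertex of $p$ is open in $q$, since otherwise R4 would apply. By (F2), $L(q)=L(p)$. □

**Corollary 2** *If $\Lambda$ is infinite, Theorem 2 holds with a consistent and conservative algorithm.*

*Proof* Run REFINE on the first example, and rerun it on all examples whenever the hypothesis fails. Only finitely many patterns match $G_1$, up to isomorphism, and a refuted one never returns. So there is a final hypothesis, and its language contains the target language. Minimality gives equality. □

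### 5.2 Finite vertex alphabets

We first give the counterexample to Lemma 8 of Yamasaki et al.

**Example 1** Let $\Lambda=\{a_1,\dots,a_k\}$ and $\mathcal C=\mathcal O$. Take a uniformly labeled tree with center $c$ and legs $c\,y_i\,x_i$ for $0\le i\le k+1$. For $1\le i\le k$, join a new vertex labeled $a_i$ to $x_i$ by a bridge variable. Obtain $p$ by placing terminal variables everywhere except at $x_0,y_{k+1}$. Obtain $q$ by placing them everywhere except at $x_0,y_0,\dots,y_k$.

In a graph of $L(q)$, either nothing hangs from $x_{k+1}$, in which case put $i=0$, or the hanging part has a new vertex with some label $a_i$. Exchanging legs $i$ and $k+1$ gives a match of $p$. Substituting triangles for all variables of $p$ gives a graph outside $L(q)$. Hence $L(q)\subsetneq L(p)$.

For $1\le i\le k$, obtain $G_i$ from $q$ by substituting triangles, with new vertices labeled $a_i$, for all variables. Obtain $G_0$ from $G_1$ by removing the triangle at $x_{k+1}$. Let $S$ consist of $G_0,\dots,G_k$ and a smallest graph $H\in L(q)$, which is a tree.

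Every pattern without constant bicomponents that matches $H$ explains $S$. Step 2 of the published algorithm therefore adds vertices until it reaches the shape of $H$. Step 3 may label the legs first, after which $G_1$ prevents further labeling. Step 4 may delete the terminal variables at $x_0$ and $y_{k+1}$ first, reaching $p$.

Only leg $i$ of $p$ can match leg $k+1$ of $G_i$, so $y_i$ must stay open for $0\le i\le k$. The graph $G_1$ keeps $c$ and $x_{k+1}$ open. The output thus has language $L(p)$, which is not minimal.

The next theorem shows that no other algorithm can repair this in general.

**Theorem 4** *Let $|\Lambda|=1$ and let $\Delta$ be infinite. Let $\mathcal C$ consist of the connected graphs that become forests after deleting at most 91 vertices. Then (i)–(iii) hold. Unless P = NP, there is neither a polynomial time MINL algorithm nor a consistent and conservative polynomial time inference algorithm for $\mathcal L_{\Lambda,\Delta}(\mathcal C)$.*

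A *marking* of a block $B$ is a map $V(B)\to\{0,1\}$, and a *mask* is a partial marking. A marking *fits* a mask if it extends the mask after some automorphism. We use the same words for other structures and their symmetries.

A mask $P$ stands for the following pattern: take $B$, join a new vertex by a bridge variable to each vertex marked 1, and put a terminal variable on each unmarked vertex. Since $|\Lambda|=1$, this pattern matches $G$ exactly when $G$ has a block isomorphic to $B$ whose cutpoint indicator fits $P$. Every marking arises in this way, by attaching pendant edges to $B$. Hence $L(Q)\subseteq L(P)$ if and only if every marking that fits $Q$ fits $P$.

A *formula* will be a CNF formula in $r$ variables with $m\ge2$ clauses of positive literals and $m$ clauses of negative literals, all nonempty. Since clauses may be repeated, satisfiability of such formulas is the NP-complete monotone satisfiability problem (Garey and Johnson 1979).

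Let $T$ be the tree whose root has $2m-1$ children, called *tables*. Each table has $r$ children, called *rows*, and each row has $r$ leaves. Markings of $T$ are taken on its leaves.

**Lemma 2** *From a formula $\varphi$ one can compute in polynomial time four masks of $T$, two using only 0 and two using only 1, with the following properties.*

1. *If $\varphi$ is unsatisfiable, every marking fits one of them.*
2. *If $\varphi$ is satisfiable, there are five markings for which exactly one injection assigns to each mask a marking that fits it.*

*Proof* Sort a marked table so that zeros come first in each row and rows with more zeros come first. Read its antidiagonal as a truth assignment. Every assignment arises, by putting zeros above the antidiagonal and ones below it.

The *diagram* of a positive clause prescribes 0 in every cell weakly above and to the left of the cell of one of its variables. That of a negative clause prescribes 1 weakly below and to the right. A table fits a diagram exactly when its assignment violates the clause.

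For $e\in\{0,1\}$, let $X_e$ put the $m$ diagrams using $e$ on distinct tables. Let $Y_e$ put one $e$ in each of $m+1$ tables.

(1) A marking that fits neither $Y_0$ nor $Y_1$ has $m-1$ all-0 tables and $m-1$ all-1 tables. The remaining table violates some clause, so the marking fits $X_0$ or $X_1$.

(2) Let $u$ be a table encoding a satisfying assignment. It contains both values and fits no diagram. The all-$e$ marking fits only $X_e$ and $Y_e$. The marking with $m-1$ all-$e$ tables and $m$ copies of $u$ fits only $Y_e$. The marking with $m-1$ constant tables of each value and one copy of $u$ fits none of the masks. These are the five markings. □

*Proof of Theorem 4* Conditions (i) and (ii) are clear. For (iii), find at most 91 vertices whose deletion leaves a forest, and try all their images. Adjacency to these vertices can then be expressed in the correspondence sets. The remaining trees are compared by Lemma 1, with the correspondence sets as an additional condition on vertices, and are paired by bipartite matching.

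A consistent and conservative learner solves MINL. Indeed, if its hypothesis $p$ after reading $S$ satisfied $S\subseteq L(q)\subsetneq L(p)$, it would never change on a continuation presenting $L(q)$. It therefore suffices to treat MINL. Given formulas $\varphi,\psi$ with the same $r$ and $m$, exactly one of them satisfiable, we show that a MINL algorithm tells which.

*The block.* A *unit* has 18 points: a *core* $\mathbb F_2^3$, five $\varphi$-points and five $\psi$-points. A symmetry of a unit acts on the core by
$$(i,j,k)\mapsto(i+a,\ j+b,\ k+c+\varepsilon i+\eta j),\qquad a,b,c,\varepsilon,\eta\in\mathbb F_2,$$
permutes the $\varphi$-points with parity $\varepsilon$, and permutes the $\psi$-points with parity $\eta$. Let $\Omega$ be the 90 points of five units indexed by $\mathbb F_5$. Let $\Gamma$ be the group that permutes the units by invertible affine maps of $\mathbb F_5$ and applies independent symmetries to them.

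Form the complete bipartite graph on $\Gamma$ and $\Omega$, labeling the edge $\{g,g(\omega)\}$ by $\omega$. It has constant size. Its sides differ in size, so an automorphism preserves them, and one that takes $g$ to $g'$ acts on $\Omega$ as $g'g^{-1}$. Thus its automorphisms induce exactly $\Gamma$.

Using two further edge labels, hang a copy of $T$ from every $\varphi$-point and $\psi$-point, and add a vertex adjacent to all others. The result is a block $B\in\mathcal C$, whose automorphisms are generated by $\Gamma$ and those of the trees. The markings and masks that we construct have value 0 outside the cores and the leaves.

*The sample.* Define three masks on a core:

- $\alpha$ puts 1 on $(0,0,0)$ and $(0,0,1)$;
- $\beta$ puts 0 on $(0,0,0)$ and $(1,0,0)$;
- $\gamma$ puts 0 on $(0,0,0)$ and $(0,1,0)$.

A *copy* of a mask is its image under a symmetry. An *arrangement* puts copies of $\alpha,\beta,\gamma$ on three distinct cores. In every unit, it also puts copies of the four masks of $\varphi$ on distinct $\varphi$-trees, and likewise for $\psi$.

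Fix an arrangement $P_0$. For $e=0,1$, extend it to a marking $s_e$ by filling all blanks with $e$. Let $s_2$ be 1 on the whole core, or on all leaves of the tree, wherever $P_0$ has a 1, and 0 elsewhere. Let $S$ consist of the three corresponding graphs, each using its own label for the pendant edges.

*Every arrangement explains $S$.* For $s_0$ and $s_2$, align the copy of $\alpha$ with that of $P_0$; the other cores are all 0. For $s_1$, align the copies of $\beta$ and $\gamma$, using 2-transitivity of the affine group; the other cores are all 1. Then align the tree masks. Parity is no obstacle, because each family of five trees contains two equal constant markings.

*A minimal pattern yields a minimal arrangement.* A pattern explaining $S$ has no constant bridge. If it has no block either, it matches a tree, and also everything obtained from the graph of $s_0$ by replacing pendant edges and attaching graphs. Its language then properly contains $L(P_0)$. A minimal pattern therefore contains $B$, and by (F1) and (F2) it is equivalent to a mask $R$ that can be read from it.

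Since $s_0$ fits $R$, the ones of $R$ lie in an automorphic image of the ones of $P_0$. Since $s_1$ fits $R$, the same holds for the zeros. Since $s_2$ fits $R$, no core or set of leaves of a tree has both values. We can therefore complete each nonblank part to a copy of its mask, and put the unused masks on blank parts. This extends $R$ to an arrangement $P$, and minimality gives $L(P)=L(R)$. The core part of such a $P$ can be found by inspecting the 40 core points.

*If $\varphi$ is unsatisfiable and $\psi$ is satisfiable, the unit of $\gamma$ in $P$ is the midpoint of the units of $\alpha$ and $\beta$.* After an automorphism, all units carry the same tree masks, and $\gamma,\alpha,\beta$ lie in units $0,1,\lambda$. We must show that $\lambda=4$. Call a marking of a unit *admissible* if it fits the tree masks. Say that it has *type* $\alpha$ if it fits them together with $P$'s copy of $\alpha$, and similarly for $\beta$ and $\gamma$.

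Every admissible marking has type $\alpha$ or $\beta$. By Lemma 2(1), its unmasked $\varphi$-tree can be exchanged with a masked one, so all core maps with $\eta=0$ are available. These maps are transitive on the copies of $\alpha$ and on those of $\beta$. If some pair $\{(i,j,0),(i,j,1)\}$ is all 1, we obtain $\alpha$. Otherwise every such pair contains a 0, and we obtain $\beta$.

Some admissible marking $w$ has neither type $\alpha$ nor type $\gamma$. Mark its $\psi$-trees by Lemma 2(2), which forces $\eta=0$. Such maps preserve the difference $d$ between the third coordinates of the two points of a copy of $\gamma$. With $d$ taken from $P$'s copy, put the zeros of the core exactly at the points $(i,j,(d+1)j)$.

Suppose that $\lambda\in\{2,3\}$, so that $\lambda^2=4$. Obtain the arrangement $Q$ from $P$ by moving $\beta$ to unit 4. In a marking extending $Q$, unit $\lambda$ has type $\beta$ or $\alpha$. Accordingly, the marking fits $P$ with the units fixed or multiplied by $\lambda$. Hence $L(Q)\subseteq L(P)$.

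Now mark every unit by $w$, and then change core 0 to all 0 and cores 1 and 4 to all 1. This marking fits $P$. Only unit 0 has type $\gamma$, only units 1 and 4 have type $\alpha$, and neither of these two has type $\beta$. So it does not fit $Q$. This contradicts the minimality of $P$.

*Deciding satisfiability.* Symmetrically, if only $\varphi$ is satisfiable, the unit of $\beta$ is the midpoint of the other two. Three distinct points of $\mathbb F_5$ cannot satisfy both midpoint relations, so $P$ tells which formula is satisfiable.

We finish by the self-reduction of Selman (1979). Given a formula $\chi$, take each variable $x$ in turn and apply the procedure to $\chi\wedge x$ and $\chi\wedge\neg x$, repeating clauses as needed. Keep the formula declared satisfiable, or either one if there is no verdict. This preserves satisfiability and leaves a single assignment to check. Hence P = NP. □

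## 6 Conclusion and future work

We have proved the inference theorem for bp-graph patterns from one matching recurrence and a counting argument, assuming only that block isomorphism with correspondence sets is tractable. For infinite vertex alphabets, a single greedy loop also gives a conservative learner. In general no consistent and conservative polynomial time learner exists unless P = NP.

We have not determined the complexity of MINL for finite vertex alphabets with at least two labels, or for outerplanar graphs with a single vertex label. Both are left for future work.
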